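# The Statistical Equivalence of Softmax Mixtures and Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Softmax Mixture Model (SMM) is a mixture of softmax distributions supported on $p$ feature vectors in $\mathbb R^L$. When the features are standard Gaussian, it converges weakly to a Gaussian location mixture as $p\to\infty$. We ask how large $p$ must be for $N$ observations from the two models to carry the same information about the mixing measure, in the sense of Le Cam.

In fixed dimension, for mixtures with at most $K\le\infty$ bounded atoms, we show that the answer is a sharp threshold at
$$\log p=2\min\{2K,\ \log N/\log\log N\}.$$
Above it, the Le Cam distance tends to zero, without any condition on the weights or on the separation of the atoms. Thus $p=N^{o(1)}$ support points suffice for all mixing measures, and $e^{(4+\epsilon)K}$ suffice for $K$ components at all sample sizes. Below the threshold, the distance tends to its maximal value, one, for every choice of support points. Random features are therefore optimal, including the constant in the exponent.

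Finally, for fixed $K\ge2$, atoms of norm at most $B$ and $L\to\infty$, we show that the threshold is $p=\min\{e^{3B\sqrt L},\sqrt N e^{B\sqrt L}\}$, provided that $\log N\gg\log^3L$.

*Keywords:* Softmax mixtures, mixed multinomial logit, Gaussian mixtures, Le Cam distance, asymptotic equivalence, latent moments, orthogonal polynomials.

## 1 Introduction

### 1.1 The softmax mixture model and its Gaussian limit

Let $x_1,\dots,x_p\in\mathbb R^L$ be known vectors, called the design. The softmax mixture with mixing measure $\rho$ assigns to $x_j$ the probability
$$\pi_\rho(x_j)=\int\frac{\exp(x_j^\top\theta)}{\sum_{i=1}^p\exp(x_i^\top\theta)}\,d\rho(\theta).$$
In discrete choice, the $x_j$ describe goods and $\rho$ is the distribution of tastes. In language modeling, the $x_j$ are token embeddings and $\rho$ is a distribution of contexts.

Let $\gamma=\mathcal N_L(0,I_L)$. Bing, Bunea, Niles-Weed and Wegkamp (2024, Section 4.3) observed that, for a design drawn from $\gamma$, a finite softmax mixture converges weakly to the Gaussian mixture $G_\rho=\rho*\gamma$. One would like to use this limit to transfer the theory of Gaussian mixtures to SMMs. Weak convergence does not allow this. The means of $\pi_\rho$ and $G_\rho$ already differ by order $p^{-1/2}$, which exceeds the sampling error when $N\gg p$.

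The appropriate notion is the equivalence of experiments (Le Cam, 1986). Let $\mathcal P_K$ be the set of probability measures on the ball $\{|\theta|\le B\}$ with at most $K$ atoms, and let $\mathcal P_\infty$ be the set of all probability measures on this ball. For a given design, the Le Cam distance between the two models is
$$\Delta_{N,K}=\max\Big\{\inf_Q\sup_{\rho\in\mathcal P_K}\mathrm{TV}(Q\pi_\rho^{\otimes N},G_\rho^{\otimes N}),\ \inf_Q\sup_{\rho\in\mathcal P_K}\mathrm{TV}(QG_\rho^{\otimes N},\pi_\rho^{\otimes N})\Big\}.$$
The infima run over Markov kernels, which may depend on the design but not on $\rho$, and $\mathrm{TV}$ takes values in $[0,1]$. For every loss with values in $[0,1]$, any risk function attainable in one model is attainable in the other up to $\Delta_{N,K}$.

Our question is: *how many support points are needed for $\Delta_{N,K}$ to be small?* To our knowledge, it has not been considered before. In fixed dimension, the answer is governed by
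$$\kappa=\kappa_{N,K}:=\min\{2K,\ell_N\},\qquad \ell_N:=\frac{\log N}{\log\log(N\vee16)}.$$

### 1.2 Organization of the paper and main contributions

#### 1.2.1 Equivalence in fixed dimension (Section 2)

Existing uses of the continuous limit pay for it with an additive error. The method of moments of Bing et al. (2024, Theorem 3) has an error term of order $\sqrt{L\log\log p/p}$, so its bound is nearly parametric in $N$ only when $p\gtrsim N$. The more recent estimator of the trace of the latent covariance by Bing, Bunea, Wegkamp and Wu (2026) has an additive error of order $p^{-1/2}$. Both results allow non-Gaussian features, and each concerns one estimation problem.

Theorem 1 shows that, for Gaussian features, all bounded decision problems transfer once $\log p\ge(2+\epsilon)\kappa$. Its proof uses Hermite expansions and latent moment comparisons in the manner of Wu and Yang (2020) and Doss et al. (2023). The passage from local to global equivalence by sample splitting is that of Nussbaum (1996).

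#### 1.2.2 A converse for every design (Section 3)

Theorem 2 shows that $\Delta_{N,K}\to1$ when $\log p\le(2-\epsilon)\kappa$, however the support points are placed. Its closest relative is Bernstein's lower bound on the number of nodes in an equal-weight quadrature; see Peled (2010, Theorem 1.6). That bound assumes exact moment matching. Here we know only that two experiments are not at maximal distance, and the structure of the design must be deduced from this fact.

#### 1.2.3 Growing dimension (Section 4)

Theorem 3 gives the threshold for fixed $K$ and $L\to\infty$. The obstruction is different in this regime: a single support point can make the SMM more informative than its Gaussian limit.

All proofs are given in the appendices.

### 1.3 Assumptions

**Assumption 1 (Bounded atoms).** The radius $B\in(0,\infty)$ in the definition of $\mathcal P_K$ is fixed.

**Assumption 2 (Gaussian design).** The support points are realizations of $X_1,\dots,X_p$, i.i.d. from $\gamma$.

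Under Assumption 2, $\Delta_{N,K}$ is a random variable through the design. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We also set
$$\nu=\frac1p\sum_{j=1}^p\delta_{x_j},\qquad Z(\theta)=\int e^{\theta^\top x}\,d\nu(x).$$
Positive constants $c,C$ may change from line to line.

## 2 Equivalence in fixed dimension

The following theorem is proved in Appendix A.

**Theorem 1.** *Grant Assumptions 1 and 2, and fix $L$ and $\epsilon>0$. There exist $c,C>0$, depending only on $L,B,\epsilon$, such that with probability at least $1-Cp^{-c}$,*
$$\Delta_{N,K}\le Cp^{-c}$$
*simultaneously for all $N\ge1$ and $1\le K\le\infty$ satisfying $\log p\ge(2+\epsilon)\kappa_{N,K}$.*

For fixed $K$, the condition places no restriction on $N$ once $p$ is large. One finite design then reproduces the Gaussian experiment, up to $Cp^{-c}$, at every sample size. The bound is uniform over mixtures whose atoms merge or whose weights vanish.

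**Remark 1 (Transfer of rates).** Fix $K\ge2$ and $L$. For Gaussian mixtures, Doss et al. (2023, Theorem 1.1) estimate $\rho\in\mathcal P_K$ with 1-Wasserstein error $O(N^{-1/(4K-2)}\sqrt{\log(1/t)})$, with probability at least $1-t$, for $t<1/2$. On the event of Theorem 1, the same error is attainable in the SMM with probability at least $1-t-Cp^{-c}$. The number of support points affects only the confidence level.

**Remark 2 (The origin of the threshold).** Informally, only the first $\kappa$ latent moments matter. A $K$-atomic measure is determined by $2K-1$ moments, and $N$ observations do not detect moments of order beyond $\ell_N$. Information on the moment of order $k$ is carried by the $k$th Hermite polynomial, whose $L^2(\gamma)$ mass extends to $|x|\approx2\sqrt k$. A Gaussian design extends to $|x|\approx\sqrt{2\log p}$. The two radii agree when $\log p=2k$.

## 3 A converse for every design

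Remark 2 suggests that one might do better by deliberately placing support points in the tails. The next theorem, proved in Appendix B, rules this out.

**Theorem 2.** *Grant Assumption 1 and fix $\epsilon\in(0,2)$. Consider any sequence of values $(N,K,L,p)$ and of deterministic designs such that $\kappa_{N,K}\to\infty$ and $\log p\le(2-\epsilon)\kappa_{N,K}$. Then $\Delta_{N,K}\to1$.*

Theorems 1 and 2 immediately give two phase transitions.

**Corollary 1.** *Grant Assumptions 1 and 2 and fix $L$. The following limits hold in probability.*

*(i) Let $N\to\infty$ and $p=N^{(a+o(1))/\log\log N}$. Then $\Delta_{N,\infty}\to0$ if $a>2$, and $\Delta_{N,\infty}\to1$ if $a<2$.*

*(ii) Let $K\to\infty$ and $p=e^{(a+o(1))K}$. Then $\sup_N\Delta_{N,K}\to0$ if $a>4$, and $\sup_N\Delta_{N,K}\to1$ if $a<4$.*

**Remark 3 (Identifiability).** When $L=1$, any $2K$ distinct support points identify all of $\mathcal P_K$, because a nonzero sum of $2K$ real exponentials has at most $2K-1$ real zeros. Equivalence at all sample sizes thus requires exponentially more support points than identifiability.

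## 4 Equivalence in growing dimension

Define
$$p_*=\min\big\{e^{3B\sqrt L},\ \sqrt N\,e^{B\sqrt L}\big\}.$$
The following theorem is proved in Appendix C.

**Theorem 3.** *Grant Assumptions 1 and 2. Fix $2\le K<\infty$ and $\epsilon>0$, and let $L,N\to\infty$.*

*(i) If $2\le p=o(p_*)$, then $\Delta_{N,K}\to1$ in probability.*

*(ii) If $p\ge p_*^{1+\epsilon}$ and $\log N/\log^3L\to\infty$, then $\Delta_{N,K}\to0$ in probability.*

In particular, equivalence fails whenever $p$ is polynomial in $L$. The mixing measures responsible have an atom of small weight that points toward one of the feature vectors. They depend on the design, so part (i) does not conflict with rates of convergence for a parameter chosen before the design is drawn.

**Remark 4 (Scope).** The kernels that we construct are not claimed to be computationally efficient. We do not treat non-Gaussian limits, the behavior inside the critical windows, or the exact threshold when $K$ and $L$ grow together.

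## A Results for fixed dimension: Section 2

### A.1 A comparison of experiments

The following proposition is used for both Theorem 1 and Theorem 3.

**Proposition 1.** *Let $\{f^i_\rho\mu_i:\rho\in\mathcal P\}$, $i=1,2$, be families of distributions on $\mathbb R^L$ with positive densities. Let $M,R\ge1$ and $\eta>0$. Suppose that each $\rho_0\in\mathcal P$ is assigned a set $U(\rho_0)\subset\mathcal P$ and a map $g:\mathbb R^L\to\mathbb R^D$, and that each $\rho\in U(\rho_0)$ is assigned $t_1,t_2\in\mathbb R^D$. Assume that, for $i=1,2$:*

- *(C1) $|t_i|\le M$ and $|g|\le Mf^i_{\rho_0}$.*
- *(C2) The remainder $r_i=f^i_\rho-f^i_{\rho_0}-N^{-1/2}t_i^\top g$ satisfies $N\int\min\{r_i^2/f^i_{\rho_0},|r_i|\}\,d\mu_i\le\eta^2$.*
- *(C3) $|\Sigma_1^{1/2}t_1-\Sigma_2^{1/2}t_2|\le\eta$, where $\Sigma_i=\int gg^\top/f^i_{\rho_0}\,d\mu_i$.*
- *(C4) There is a vector-valued map $\psi$ such that, for all $\rho,\rho_0\in\mathcal P$, we have $\int|\psi|^2f^i_\rho\,d\mu_i\le R$, and $|\int\psi(f^i_\rho-f^i_{\rho_0})\,d\mu_i|\le R/\sqrt N$ implies $\rho\in U(\rho_0)$.*

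*Then the Le Cam distance between the two $N$-sample experiments is at most $C(\eta+R^{-1}+M^4N^{-1/8})$, for an absolute constant $C$.*

*Proof.* We may assume that $\eta':=\eta+M^4N^{-1/8}$ is smaller than a suitable absolute constant.

**Local comparison.** Fix $\rho_0$ and $n\in\{\lfloor N/2\rfloor,\lceil N/2\rceil\}$. Drop the index $i$ and write $f_0=f_{\rho_0}$. Put $b=\int g\,d\mu$ and $\phi=g/f_0-b$. Under $f_0\mu$, the vector $\phi$ is centered, is bounded by $2M$, and has covariance $V=\Sigma-bb^\top$.

Splitting according to whether $|r|\le f_0$, condition (C2) and Cauchy–Schwarz give $\int|r|\,d\mu\le2\eta/\sqrt N$. Since $\int r\,d\mu=-t^\top b/\sqrt N$, we get $|t^\top b|\le2\eta$.

The function $q=(1+N^{-1/2}t^\top\phi)f_0$ is a density, with $q\ge f_0/2$ and $f_\rho-q=r+N^{-1/2}(t^\top b)f_0$. Bound $(\sqrt{f_\rho}-\sqrt q)^2$ by $2(f_\rho-q)^2/f_0$ where $|r|\le f_0$, and by $|f_\rho-q|\le2|r|$ elsewhere. This gives $\mathsf H^2(f_\rho\mu,q\mu)\le C\eta^2/N$. By Lemma 2 of Appendix D, the $n$-sample experiment indexed by $U(\rho_0)$ is therefore within $C\eta'$ of the Gaussian shift with identity covariance and mean $\sqrt{n/N}\,V^{1/2}t$.

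Appending a coordinate with mean $\sqrt{n/N}\,b^\top t$ changes this experiment by at most $2\eta$. As $V+bb^\top=\Sigma$, the map $t\mapsto(V^{1/2}t,b^\top t)$ equals $\Sigma^{1/2}$ followed by a linear isometry. The enlarged experiment is thus equivalent to the shift with mean $\sqrt{n/N}\,\Sigma^{1/2}t$. By (C3), the local experiments for $i=1$ and $i=2$ are within $C\eta'$ of each other.

**Global comparison.** In either family, let $v(\rho)=\int\psi f_\rho\,d\mu$, and let $\bar\psi$ be the average of $\psi$ over $n$ observations. Choose a finite subset of $\mathcal P$ whose image under $v$ is an $R/(3\sqrt N)$-net of $v(\mathcal P)$. Let $\rho^\circ$ minimize $|\bar\psi-v(\cdot)|$ over this subset. Then
$$|v(\rho^\circ)-v(\rho)|\le2|\bar\psi-v(\rho)|+R/(3\sqrt N).$$
By (C4) and Chebyshev's inequality, $\rho\in U(\rho^\circ)$ with probability at least $1-27/R$.

Given a sample from one family, compute $\rho^\circ$ from its first half, and convert the second half using the local kernel at $\rho^\circ$. Then compute the estimator of the other family from the converted half, and use it to convert the first half. Each stage costs at most $C\eta'+27/R$ in total variation. ∎

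To verify (C3), we use the standard consequence of operator monotonicity
$$|\Sigma_1^{1/2}t_1-\Sigma_2^{1/2}t_2|\le\|\Sigma_1-\Sigma_2\|_{\rm op}^{1/2}|t_1|+\|\Sigma_2\|_{\rm op}^{1/2}|t_1-t_2|.\tag{1}$$

### A.2 Hermite expansions

Let $h_\alpha$, $\alpha\in\mathbb N^L$, be the orthonormal Hermite polynomials of $\gamma$, with degree $|\alpha|=\sum_i\alpha_i$. Let $e_\theta(x)=e^{\theta^\top x-|\theta|^2/2}$. For a finite signed measure $\tau$ on $\{|\theta|\le B\}$, the Hermite generating function gives
$$f_\tau:=\int e_\theta\,d\tau=\sum_\alpha\hat\tau_\alpha h_\alpha,\qquad\hat\tau_\alpha:=\frac1{\sqrt{\alpha!}}\int\theta^\alpha\,d\tau.$$
With $\mathbf M_n(\tau)=\int\theta^{\otimes n}d\tau$, we have
$$a_n(\tau)^2:=\sum_{|\alpha|=n}\hat\tau_\alpha^2=\|\mathbf M_n(\tau)\|_F^2/n!.$$

Let $W(\theta)=\int e_\theta\,d\nu$, and write $\tau/W$ for the measure $W^{-1}d\tau$. Then $\pi_\rho=f_{\rho/W}\,\nu$ and $G_\rho=f_\rho\,\gamma$. We always apply Proposition 1 with
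$$(\mu_1,f^1_\rho,\tau_1)=\big(\nu,\ f_{\rho/W},\ (\rho-\rho_0)/W\big),\qquad(\mu_2,f^2_\rho,\tau_2)=(\gamma,\ f_\rho,\ \rho-\rho_0),$$
so that $f^i_\rho-f^i_{\rho_0}=f_{\tau_i}$. Once a degree $m$ is chosen, we write $h=(h_\alpha)_{|\alpha|\le m}\in\mathbb R^D$ and $\hat\tau=(\hat\tau_\alpha)_{|\alpha|\le m}$, and we take $t_i=\sqrt N\hat\tau_i$.

Part (c) below is a tensor version of the moment comparison of Wu and Yang (2020, Lemma 10).

**Lemma 1.**

*(a) $|h_\alpha(x)|\le\min\{e^{|x|^2/4},(|x|+\sqrt{|\alpha|})^{|\alpha|}\}$.*

*(b) If $q$ is a polynomial of degree at most $n$, then $\int|x|^{2j}q^2d\gamma\le(4n+4j+2L)^j\|q\|_\gamma^2$ for all integers $j\ge0$.*

*(c) If $\tau$ has at most $k+1$ atoms and $n>k$, then*
$$\|\mathbf M_n(\tau)\|_F\le\min\{3^n,(2n+1)^k\}\max_{r\le k}B^{n-r}\|\mathbf M_r(\tau)\|_F.$$

*Proof.* The first bound in (a) is the inequality of Indritz (1961), applied in each coordinate. The second follows from the univariate identity $\sqrt{n!}\,h_n(z)=\mathbb E(z+\mathrm i\xi)^n$, with $\xi\sim\mathcal N(0,1)$.

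For (b), multiplication by $x_i$ equals $\partial_i+\partial_i^*$ in $L^2(\gamma)$. Also, $\sum_i\|\partial_iq\|_\gamma^2\le n\|q\|_\gamma^2$ and $\sum_i\|\partial_i^*q\|_\gamma^2\le(n+L)\|q\|_\gamma^2$. Hence $\sum_i\|x_iq\|_\gamma^2\le(4n+2L)\|q\|_\gamma^2$, and we iterate.

For (c), let $\theta_0,\dots,\theta_k$ be points of the ball that include the atoms. Newton's interpolation formula is a polynomial identity, so it holds in the commutative algebra of symmetric tensors. It gives, for $\theta\in\{\theta_0,\dots,\theta_k\}$,
$$\theta^n=\sum_{j=0}^kS_{n-j}(\theta_0,\dots,\theta_j)\prod_{i<j}(\theta-\theta_i),$$
where $S_{n-j}$ is the sum of the $\binom nj$ monomials of degree $n-j$. The Frobenius norm is submultiplicative on this algebra. Expanding the product and integrating proves the claim with the factor $\sum_{j\le k}\binom nj2^j\le\min\{3^n,(2n+1)^k\}$. ∎

### A.3 Proof of Theorem 1

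Constants depend only on $L,B,\epsilon$, and we may assume that $p$ is large.

**Step 1: small samples.** Let $(X,X')$ be an optimal coupling of $\nu$ and $\gamma$ for the Wasserstein distance $\mathsf W_2$. Using its conditional distributions as kernels gives
$$\Delta_{1,\infty}\le\tfrac12\sup_{|\theta|\le B}\mathbb E\Big|\frac{e_\theta(X)}{W(\theta)}-e_\theta(X')\Big|\le\sup_{|\theta|\le B}\mathbb E|e_\theta(X)-e_\theta(X')|.$$
The second inequality uses $|W(\theta)-1|\le\mathbb E|e_\theta(X)-e_\theta(X')|$. The right side is at most $C\,\mathsf W_2(\nu,\gamma)\{\int e^{2B|x|}d(\nu+\gamma)\}^{1/2}$.

By Fournier and Guillin (2015, Theorem 1), $\mathbb E\mathsf W_2^2(\nu,\gamma)\le Cp^{-c}$. Hence $\mathbb E\Delta_{1,\infty}\le Cp^{-3c_0}$ for some $c_0>0$. Since $\Delta_{N,K}\le N\Delta_{1,\infty}$, Markov's inequality proves the theorem for all $N\le p^{c_0}$.

**Step 2: truncation.** Now let $N>p^{c_0}$. Fix $\delta\in(0,1/10)$ with $(2+8\delta)(1+2\delta)\le2+\epsilon$, and set
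$$m=\Big\lfloor\min\Big\{\frac{\log N}{100},\frac{\log p}{2+8\delta}\Big\}\Big\rfloor,\qquad T^2=4(1+2\delta)m,\qquad g=h\,1_{\{|x|\le T\}}.$$
Then $m\ge c\log p$, $m\ge(1+\delta)\kappa$ and $D\le(m+1)^L$.

Let $s(\tau)=|\hat\tau|+N^{-1/2}$. Suppose that $|\tau|$ has mass at most $4$ and, if $K<\infty$, at most $2K$ atoms. We claim that
$$a_n(\tau)\le n^{-\delta n/4}s(\tau)\qquad\text{for all }n>m.\tag{2}$$
If $\kappa=\ell_N$, then $\log N\le(1+o(1))n\log n/(1+\delta)$, and (2) follows from $a_n(\tau)\le4B^n/\sqrt{n!}$. If $\kappa=2K$, Lemma 1(c) gives $a_n(\tau)\le C^n|\hat\tau|/\sqrt{(n-2K)!}$, and (2) follows because $n-2K\ge\delta n/(1+\delta)$.

By (2) and Cauchy–Schwarz,
$$|f_\tau-\hat\tau^\top g|\le s(\tau)F,\qquad F:=|h|1_{\{|x|>T\}}+\sum_{n>m}n^{-\delta n/4}\Big(\sum_{|\alpha|=n}h_\alpha^2\Big)^{1/2}.\tag{3}$$

**Step 3: three events.** Let $w_\alpha=\int h_\alpha\,d\nu$. We show that, with probability at least $1-Ce^{-cm}$,
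$$\int F^2e^{B|x|}\,d(\nu+\gamma)\le e^{-cm},\tag{4}$$
$$\sup_{\rho_0\in\mathcal P_\infty}\Big\|\int\frac{gg^\top}{f_{\rho_0}}\,d(\nu-\gamma)\Big\|_{\rm op}\le e^{-cm},\tag{5}$$
$$|w_\alpha|\le2^{|\alpha|/2}e^{-0.9m}\qquad\text{for all }\alpha\ne0.\tag{6}$$
These events depend on $(N,K)$ only through $m$. A union bound over $m\ge c\log p$ then makes them simultaneous, with probability at least $1-Cp^{-c}$.

For (4), expand $\cosh(2B|x|)$ and apply Lemma 1(b) to obtain $\int h_\alpha^2e^{2B|x|}d\gamma\le Ce^{C\sqrt{|\alpha|}}$. For $|\alpha|\le m$, Lemma 1(b) with $j=\lfloor\delta m\rfloor$ also gives
$$\int_{|x|>T}h_\alpha^2\,d\gamma\le\Big(\frac{4m+4j+2L}{T^2}\Big)^j\le e^{-cm}.$$
The Cauchy–Schwarz and Minkowski inequalities yield $\int F^2e^{B|x|}d\gamma\le e^{-cm}$. Markov's inequality gives (4).

For (5), partition $\{|x|\le T\}$ into $J\le(CT)^Le^{\delta m}$ cells $Q$ of diameter at most $e^{-\delta m/L}$. The function $\log f_{\rho_0}$ is $B$-Lipschitz, and $1/f_{\rho_0}\le Ce^{BT}$ on these cells. The supremum in (5) is therefore at most
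$$Ce^{BT}\Big\{\sum_Q\Big\|\int_Qgg^\top d(\nu-\gamma)\Big\|_F+e^{-\delta m/L}\int|g|^2d(\nu+\gamma)\Big\}.$$
By Cauchy–Schwarz and Lemma 1(a), the sum over $Q$ has expectation at most
$$\Big(\frac Jp\int|g|^4d\gamma\Big)^{1/2}\le D\Big(\frac{Je^{T^2/2}}p\Big)^{1/2}\le D\sqrt J\,e^{-2\delta m}.$$
Since $D$, $T^L$ and $e^{BT}$ are $e^{o(m)}$, Markov's inequality gives (5).

Finally, (6) follows from $\mathbb E\sum_{\alpha\ne0}2^{-|\alpha|}w_\alpha^2\le2^L/p\le2^Le^{-2m}$.

**Step 4: the normalizing function.** We have $W(\theta)=1+\sum_{\alpha\ne0}w_\alpha\theta^\alpha/\sqrt{\alpha!}$. By (6), $|W-1|\le e^{-cm}$ on $\{|\theta|\le B\}$. Thus (2) and (3) apply to $\tau_1$ and $\tau_2$, and $f^1_\rho/f^2_\rho=1+O(e^{-cm})$ uniformly. As $d\tau_2=W\,d\tau_1$,
$$\hat\tau_{2,\beta}-\hat\tau_{1,\beta}=\sum_{\alpha\ne0}w_\alpha\binom{\alpha+\beta}\alpha^{1/2}\hat\tau_{1,\alpha+\beta}.$$
By (6) and (2), the absolute value of this sum is at most
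$$e^{-0.9m}\sum_\alpha2^{|\alpha|}|\hat\tau_{1,\alpha}|\le CD\,2^me^{-0.9m}s(\tau_1).$$
Since $\log2<0.9$, we conclude that
$$|\hat\tau_1-\hat\tau_2|\le e^{-cm}s(\tau_1).\tag{7}$$

**Step 5: conclusion.** Apply Proposition 1 with
$$U(\rho_0)=\{\rho\in\mathcal P_K:s(\tau_2)\le2R/\sqrt N\},\qquad\psi=g,\qquad M=e^{2m},\qquad R=e^{c'm},$$
where $c'>0$ is sufficiently small.

Condition (C1) follows from (7) and Lemma 1(a). By (3) and (4), the left side of (C2) is at most $CR^2e^{-cm}$. Next, $\|\Sigma_2\|_{\rm op}\le Ce^{BT}$, and (5) and Step 4 give $\|\Sigma_1-\Sigma_2\|_{\rm op}\le e^{-cm}$. By (1) and (7), the left side of (C3) is at most $CRe^{-cm}$.

For (C4), use (4), and (5) with $\rho_0=\delta_0$, to get $\|\int gg^\top d\mu_i-I\|_{\rm op}\le2e^{-cm}$. Thus $\int|g|^2f^i_\rho\,d\mu_i\le CDe^{BT}\le R$. By (3) and (4),
$$\Big|\int gf_{\tau_i}\,d\mu_i-\hat\tau_i\Big|\le e^{-cm}s(\tau_i).$$
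Together with (7), this proves (C4).

Since $N\ge e^{100m}$, Proposition 1 gives $\Delta_{N,K}\le Ce^{-cm}\le Cp^{-c}$. ∎

## B Proof of Theorem 2

We argue by contradiction, and pass to a subsequence along which $\Delta_{N,K}\le1-c_0$ for some $c_0>0$. We use only mixing measures on the first coordinate axis. Their likelihoods depend only on the first coordinate of the observations, so all computations take place with $L=1$.

Fix $\delta\in(0,1/2)$ with $(2-\epsilon)(1+2\delta)<2-\delta$. Put $k=\lfloor\kappa/(1+2\delta)\rfloor$ and $m=\lfloor(1+\delta)k\rfloor$. Since $\log N\ge\ell_N\log\ell_N$, eventually
$$\log p\le(2-\delta)k,\qquad m\le2K-1,\qquad N\ge k^{(1+2\delta)k}.\tag{8}$$
Constants may depend on $B,\delta,c_0$.

Write the softmax density with respect to $\nu$, and its Taylor expansion at zero, as
$$\phi_\theta(x)=\frac{e^{\theta x}}{Z(\theta)}=\sum_{r\ge0}\frac{\theta^r}{r!}P_r(x).$$
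Each $P_r$ is a monic polynomial of degree $r$, and $\int P_r\,d\nu=0$ for $r\ge1$. Translating the design does not change the values $\phi_\theta(x_j)$.

The proof first shows that the $P_r$ behave in $L^2(\nu)$ like Hermite polynomials, up to a constant factor (Steps 1–4). It then shows that this is impossible when every support point has mass at least $e^{-(2-\delta)k}$ (Steps 5–7).

**Step 1: local distances are comparable.** There is a constant $\Lambda\ge1$, depending only on $c_0$, with the following property. Let $\lambda_G>0$ be fixed and let $\lambda_\pi\ge0$ be a sequence. Suppose that, for each fixed $S$, there are $\rho_s\in\mathcal P_K$, $0\le s\le S$, with
$$\begin{aligned}2\sqrt N\,\mathsf H(G_{\rho_s},G_{\rho_{s'}})&=|s-s'|\lambda_G+o(1),\\2\sqrt N\,\mathsf H(\pi_{\rho_s},\pi_{\rho_{s'}})&=(1+o(1))|s-s'|\lambda_\pi+o(1).\end{aligned}\tag{9}$$
Then eventually $\Lambda^{-1}\le\lambda_\pi^2/\lambda_G^2\le\Lambda$.

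To see this, choose $J,\alpha_0,\alpha_1$ with $J^{-1}+\sqrt{\alpha_0}+Je^{-\alpha_1/2}<c_0$, and let $\Lambda=4J^2\alpha_1/\alpha_0$. Apply Lemma 3 of Appendix D to $\rho_t,\rho_{2t},\dots,\rho_{Jt}$. If $\lambda_\pi^2<\lambda_G^2/\Lambda$ along a subsequence, take $t^2\lambda_G^2=8\alpha_1$. If $\lambda_\pi^2>\Lambda\lambda_G^2$ along a subsequence, take $t^2\lambda_G^2=2\alpha_0/J^2$. In either case $\Delta_{N,K}>1-c_0$ eventually, a contradiction.

**Step 2: a zero-free disc of constant radius.** We say that $(\mathrm Z_\varrho)$ holds if, on the complex disc $|\theta|\le\varrho$, the function $Z$ has no zeros and $\max_j|\phi_\theta(x_j)|\le e^{Ck}$.

Fix $\theta_0\in(0,B]$ with $\Lambda(e^{\theta_0^2}-1)<1/8$. For $\theta=\pm\theta_0$, take
$$\rho_s=(1-sN^{-1/2})\delta_0+sN^{-1/2}\delta_\theta.$$
On the design, $0<\phi_\theta\le p=o(\sqrt N)$. Hence the second line of (9) holds with $\lambda_\pi^2=\mathrm{Var}_\nu(\phi_\theta)$. The first holds with $\lambda_G^2=e^{\theta_0^2}-1$, by dominated convergence.

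Step 1 and Chebyshev's inequality give $\nu(\phi_\theta<1/2)<1/2$ for both signs of $\theta$. Some support point therefore has $\phi_{\theta_0}\ge1/2$ and $\phi_{-\theta_0}\ge1/2$. Translate this point to the origin. Then $Z(\pm\theta_0)\le2$, so $\int e^{\theta_0|x|}d\nu\le4$. For complex $|\theta|\le\theta_0/6$, convexity gives $|Z(\theta)-1|\le1/2$, and hence $|\phi_\theta(x_j)|\le8p$. This proves $(\mathrm Z_c)$ for a constant $c>0$.

From now on we center the design, and write $v$ for its variance. Then $P_r(x)=x^r-\binom r2vx^{r-2}+\cdots$.

**Step 3: from a zero-free disc to a Gram matrix bound.** We say that $(\mathrm G_d)$ holds if
$$\Lambda^{-1}|u|^2\le\Big\|\sum_{r=0}^du_r\frac{P_r}{\sqrt{r!}}\Big\|_\nu^2\le\Lambda|u|^2\qquad\text{for all }u\in\mathbb C^{d+1}.$$
We claim that, for any fixed $c\in(0,1]$ and all large $k$, $(\mathrm Z_\varrho)$ implies $(\mathrm G_d)$ in each of the cases
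$$\text{(a) }\varrho=c,\ d=\lfloor k/2\rfloor;\qquad\text{(b) }\varrho=c\sqrt k,\ d=k.$$
It suffices to consider an arbitrary sequence of real unit vectors $u$ with $u_0=0$.

For $0<\zeta\le1$, we construct a signed measure $\sigma$ on $[-\zeta,\zeta]$ whose $r$th moment is $u_r\sqrt{r!}$ for $r\le d$, and zero for $d<r\le m$. Let $\mathcal L$ be the linear functional on polynomials of degree at most $m$ with these moments. Let $l_j$ be the orthonormal Legendre polynomials of the uniform distribution on $[-\zeta,\zeta]$, and give $\sigma$ the density $\sum_{j\le m}\mathcal L(l_j)l_j$ with respect to that distribution. The coefficient of $\theta^r$ in $l_j$ is at most $C^j\zeta^{-r}$ in absolute value. Thus $|\sigma|$ has mass at most $C_0^k\sqrt{d!}\,\zeta^{-d}$, for an absolute constant $C_0$.

Choose $\zeta$ so that
$$C_0^k\sqrt{d!}\,\zeta^{-d}=\sqrt N\,e^{-3k}.$$
By (8), $\zeta\le Ck^{-1/2-2\delta}$ in case (a), and $\zeta\le Ck^{-\delta}$ in case (b). In both cases $\zeta\to0$, and
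$$\sqrt N(\zeta/\varrho)^m\le e^{Ck}\sqrt{d!}\,\zeta^{m-d}\varrho^{-m}\le e^{Ck}k^{-\delta k/2}.\tag{10}$$
Uniformly over $|\theta|\le\zeta$, it follows that
$$\max_j\Big|\phi_\theta(x_j)-\sum_{r\le m}\frac{\theta^rP_r(x_j)}{r!}\Big|+\Big\|e_\theta-\sum_{r\le m}\frac{\theta^rh_r}{\sqrt{r!}}\Big\|_\gamma=o(N^{-1/2}).\tag{11}$$
Indeed, Cauchy's estimates bound the first term by $e^{Ck}(\zeta/\varrho)^m$. The second is at most $2\zeta^m/\sqrt{m!}$, which obeys the same bound because $\varrho\le\sqrt k$. Now apply (10).

Define
$$\rho_s'=(1-w)\delta_0+N^{-1/2}(S|\sigma|+s\sigma),\qquad0\le s\le S,$$
where $w\le Se^{-3k}$ makes the total mass one. The softmax densities of these measures are $1+O(wp)=1+o(1)$, uniformly on the design. Their Gaussian densities $f_{\rho_s'}$ are at least $1-w$ everywhere, and are $1+o(1)$ uniformly on $|x|\le k$. By Lemma 1(b), the polynomial $\sum_ru_rh_r$ has squared $L^2(\gamma)$ mass $O(1/k)$ outside this interval. Together with (11), these facts give (9) for $\rho_s'$, with
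$$\lambda_G=1,\qquad\lambda_\pi=\Big\|\sum_{r\le d}u_rP_r/\sqrt{r!}\Big\|_\nu.$$

If $K<\infty$, Gauss quadrature provides $\rho_s\in\mathcal P_K$, supported on $[-\zeta,\zeta]$, with the same first $2K-1\ge m$ moments as $\rho_s'$. By (11) and the lower bounds on the densities, this replacement moves both distributions by $o(N^{-1/2})$ in Hellinger distance. So (9) still holds, and Step 1 proves the claim.

**Step 4: enlarging the disc.** We first record some consequences of $(\mathrm G_d)$. The monic orthogonal polynomials $q_0,\dots,q_d$ of $\nu$ exist. Write $q_r=P_r-\beta_rP_{r-1}+\beta_r'P_{r-2}+\cdots$. Since $\|q_r\|_\nu\le\|P_r\|_\nu$,
$$\Lambda^{-1}r!\le\|q_r\|_\nu^2\le\Lambda r!,\qquad|\beta_r|\le\Lambda\sqrt r,\qquad|\beta_r'|\le\Lambda r.\tag{12}$$
For $n\le d$, the zeros of $q_n$ are the eigenvalues of the $n\times n$ Jacobi matrix $\mathbf J_n$. Its diagonal entries are $b_r=\beta_{r+1}-\beta_r$, for $0\le r<n$. Its off-diagonal entries are $a_r=\|q_r\|_\nu/\|q_{r-1}\|_\nu$, for $1\le r<n$. By (12), these zeros are $O(\sqrt k)$. Moreover, every support point has mass at least $1/p$, so
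$$q_n(x_j)^2\le p\Lambda n!.\tag{13}$$

By Steps 2 and 3, $(\mathrm G_d)$ holds with $d=\lfloor k/2\rfloor$. By (13), each $x_j$ is within $(p\Lambda d!)^{1/(2d)}=O(\sqrt k)$ of a zero of $q_d$. Hence $\max_j|x_j|\le C\sqrt k$.

Let $R_\theta=\sum_{r\le d}\theta^rP_r/r!$. By $(\mathrm G_d)$, $\|R_\theta\|_\nu^2\le\Lambda e^{|\theta|^2}$. The entire function
$$\theta\mapsto e^{-\theta x_j}Z(\theta)R_\theta(x_j)-1$$
is therefore bounded by $e^{Ck}$ on $|\theta|\le\sqrt k$. It also vanishes to order $d+1$ at zero. By the Schwarz lemma, its modulus is at most $1/2$ on $|\theta|\le c\sqrt k$, for a small constant $c$. On this disc,
$$Z(\theta)\ne0,\qquad|\phi_\theta(x_j)|\le2|R_\theta(x_j)|.\tag{14}$$
This proves $(\mathrm Z_{c\sqrt k})$. A second application of Step 3 gives $(\mathrm G_k)$, so (12) and (13) hold up to degree $k$.

**Step 5: the variance is at most $1+o(1)$.** On $|\theta|\le\varrho=c\sqrt k$, Jensen's inequality and (14) give
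$$|Z(\theta)|^{-2}\le Z(2\,\mathrm{Re}\,\theta)|Z(\theta)|^{-2}=\|\phi_\theta\|_\nu^2\le4\Lambda e^{|\theta|^2}.$$
Thus $\Psi=-\log Z$ is holomorphic on this disc, with $\Psi(0)=0$ and $\mathrm{Re}\,\Psi(\theta)\le|\theta|^2/2+C$. Carathéodory's inequality bounds its $j$th Taylor coefficient by
$$2\varrho^{-j}\max_{|\theta|\le\varrho}\mathrm{Re}\,\Psi(\theta)\le C\varrho^{2-j}.$$
Since $\varrho\to\infty$, we get $\Psi(\mathrm iy)=vy^2/2+o(1)$ for each fixed real $y$. Hence $vy^2/2\le y^2/2+C+o(1)$. As $y$ is arbitrary, $\limsup v\le1$.

**Step 6: the zeros follow the semicircle law.** Let $n=\lfloor(1-\delta/4)k\rfloor$. The coefficients of $x^{n-1}$ and $x^{n-2}$ in $q_n$ give
$$\mathrm{tr}\,\mathbf J_n^2=\beta_n^2-2\beta_n'+n(n-1)v\le n^2+o(n^2).$$
Let $\mathbf J_n^\gamma$ be the Jacobi matrix of $\gamma$, which has zero diagonal and off-diagonal entries $\sqrt r$. Using $(\sqrt t-1)^2\le t-1-\log t$ with $t=a_r^2/r$, we obtain
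$$\|\mathbf J_n-\mathbf J_n^\gamma\|_F^2\le\mathrm{tr}\,\mathbf J_n^2-n(n-1)-2\sum_{r=1}^{n-1}r\log(a_r^2/r).$$
The partial sums $\sum_{i\le r}\log(a_i^2/i)=\log(\|q_r\|_\nu^2/r!)$ are bounded, by (12). Summation by parts shows that the last sum in the display is $O(n)$. Therefore $\|\mathbf J_n-\mathbf J_n^\gamma\|_F^2=o(n^2)$.

Classically, the empirical distribution of the zeros of $h_n$, divided by $\sqrt n$, converges to the semicircle law $\mathrm{sc}$ on $[-2,2]$. By the Hoffman–Wielandt inequality, the same holds for $q_n$.

**Step 7: a monic polynomial of too small norm.** Let $\lambda=1-\delta/8$ and $T=2\sqrt{\lambda k}$. Factor $q_n=q_{\rm in}q_{\rm out}$ into monic polynomials, where $q_{\rm in}$ collects the zeros of modulus at most $(2\sqrt n+T)/2$. By Step 6, $j:=\deg q_{\rm out}=o(k)$.

Since $\int\log(2-z)\,d\mathrm{sc}(z)=1/2$, Step 6 also gives $q_{\rm in}(x)^2\ge n^{n-j}e^{n-o(k)}$, uniformly over $|x|\ge T$. At support points with $|x|\ge T$, we deduce from (13) and (8) that
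$$q_{\rm out}(x)^2\le p\,k^je^{-2n+o(k)}\le k^je^{-\delta k/2+o(k)}.$$
At every support point, $q_{\rm out}(x)^2\le(Ck)^j=k^je^{o(k)}$.

Let $Q$ be the monic Chebyshev polynomial of degree $l=\lfloor\eta k\rfloor$ on $[-T,T]$. Then $Q^2\le4(\lambda k)^l$ on $[-T,T]$, and $Q^2\le(Ck)^l$ on the design, with $C$ independent of $\eta$. Fix $\eta\in(0,\delta/8)$ so small that $(C/\lambda)^\eta\le e^{\delta/2}$. Then $(q_{\rm out}Q)^2\le k^{j+l}\lambda^le^{o(k)}$ on the whole design.

As $q_k$ has minimal norm among monic polynomials of degree $k$, (12) gives
$$\Lambda^{-1}k!\le\|q_{k-j-l}\,q_{\rm out}\,Q\|_\nu^2\le\Lambda(k-j-l)!\,k^{j+l}\lambda^le^{o(k)}.$$
But $k!/(k-j-l)!\ge k^{j+l}(1-\eta)^le^{-o(k)}$, and $1-\eta>\lambda$. This is a contradiction for large $k$. ∎

## C Proof of Theorem 3

Constants depend only on $K,B,\epsilon$.

### C.1 Proof of part (i)

Let $\theta_\pm=\pm BX_1/|X_1|$ and $q_\pm=\pi_{\delta_{\theta_\pm}}(X_1)$. We have $|X_1|=\sqrt L+O_{\mathbb P}(1)$. Since $\theta_\pm$ are independent of $X_2,\dots,X_p$, the sums $\sum_{j\ge2}e^{\theta_\pm^\top X_j}$ are of exact order $p$ in probability. Thus, in probability,
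$$q_+\asymp\min\{1,e^{B\sqrt L}/p\},\qquad q_-\asymp e^{-B\sqrt L}/p.$$
It follows that $q_-/q_+\to0$. The condition $p=o(p_*)$ gives $\sqrt Nq_+\to\infty$ and $q_+^2/q_-\to\infty$.

Fix $J$ and $\zeta>0$. Let $w=\zeta/\sqrt N$ and $\rho_j=(1-jw)\delta_{\theta_-}+jw\delta_{\theta_+}$ for $1\le j\le J$. The $\chi^2$ divergence between the two Gaussian components is $e^{4B^2}-1$, so $N\mathsf H^2(G_{\rho_i},G_{\rho_j})\le CJ^2\zeta^2$. In the SMM, the contribution of $X_1$ alone gives, for $i\ne j$,
$$N\mathsf H^2(\pi_{\rho_i},\pi_{\rho_j})\ge\frac{Nw^2(q_+-q_-)^2}{4(q_-+Jwq_+)}\to\infty.$$
By Lemma 3, $\Delta_{N,K}\ge1-J^{-1}-CJ\zeta-o_{\mathbb P}(1)$. Let $\zeta\to0$ and then $J\to\infty$. ∎

### C.2 Proof of part (ii)

We use the notation of Appendix A.2, with
$$k=2K-1,\quad m=\lceil\log^2L\rceil,\quad u=m^{3/4},\quad T=\sqrt L+L^{1/3},\quad B'=(1+\epsilon/2)B.$$
Fixed powers of $L$ and of $e^u$ are $e^{o(m)}$. Given $\rho_0\in\mathcal P_K$, set
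$$g=h\,1_{\{|x|\le T\}}\min\{1,e^{2Bu}f_{\rho_0}\},\qquad\psi=(h_\alpha)_{|\alpha|\le k}.$$
By Lemma 1(a), the quantities $D$, $\int|h|^4d\gamma$ and $\sup_{|x|\le T}|h|$ are at most $e^{C\log^3L}$.

**Step 1: envelopes.** Let $\tau$ have at most $2K$ atoms, all in a subspace of dimension at most $2K$ with orthogonal projection $\Pi$. Write $y=|\Pi x|$, and now let $s(\tau)=|(\hat\tau_\alpha)_{|\alpha|\le k}|$. By Lemma 1(c),
$$\|\mathbf M_n(\tau)\|_F\le C(n+1)^kB^ns(\tau)\quad\text{for all }n,\qquad|\hat\tau|\le Cs(\tau).\tag{15}$$
The Hermite component of degree $n$ of $f_\tau$ is $\mathbb E\langle\mathbf M_n(\tau),(\Pi x+\mathrm i\xi)^{\otimes n}\rangle/n!$, where $\xi\sim\mathcal N(0,\Pi)$. Since $(B'z)^n/n!\le e^{B'z}$ for $z\ge0$, its modulus is at most $Ce^{-cn}e^{B'y}s(\tau)$. Consequently,
$$|\hat\tau^\top h|\le Ce^{B'y}s(\tau),\qquad|f_\tau-\hat\tau^\top h|\le Ce^{-cm}e^{B'y}s(\tau).\tag{16}$$

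**Step 2: events.** With probability tending to one,
$$\int_{|x|>T}e^{4B'|x|}d(\nu+\gamma)\le e^{-m},\qquad\Big\|\int hh^\top d\nu-I\Big\|_{\rm op}\le e^{-m},\tag{17}$$
$$\sup_{\rho_0\in\mathcal P_K}\Big\|\int\frac{gg^\top}{f_{\rho_0}}\,d(\nu-\gamma)\Big\|_{\rm op}\le e^{-m},\tag{18}$$
$$\nu(H)\le2\gamma(H)+CL(\log p)/p\qquad\text{for all half-spaces }H.\tag{19}$$

Both bounds in (17) follow from Markov's inequality. For the first, use Cauchy–Schwarz with $\gamma(|x|>T)\le e^{-L^{2/3}/2}$ and $\int e^{8B'|x|}d\gamma\le e^{C\sqrt L}$. For the second, the expected squared Frobenius norm is at most $p^{-1}\int|h|^4d\gamma$, and $p\ge e^{B\sqrt L}$.

For (18), the map $z\mapsto\min\{1,e^{2Bu}z\}^2/z$ is bounded by $e^{2Bu}$ and is $e^{4Bu}$-Lipschitz on $(0,\infty)$. The entries of $gg^\top/f_{\rho_0}$ are therefore bounded by $e^{C\log^3L}$. They are also $e^{C\sqrt L}$-Lipschitz in the $K(L+1)$ parameters of $\rho_0$. Hoeffding's inequality and a union bound over a net of cardinality $e^{CL^{3/2}}$ give (18).

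Finally, (19) is the relative deviation inequality of Vapnik and Chervonenkis for a class of VC dimension $L+1$; see Boucheron et al. (2005, Theorem 5.1).

**Step 3: integrability.** Let $\Phi(y)=\min\{e^{3B'y},\sqrt Ne^{B'y}\}$. The set $\{y>z\}$ is covered by $4K$ half-spaces at distance $z/\sqrt{2K}$ from the origin. For every nondecreasing $\varphi\ge0$, integrating (19) over level sets therefore gives
$$\int_{|x|\le T}\varphi(y)\,d(\nu+\gamma)\le C\,\mathbb E\varphi(\sqrt{2K}|\xi_1|)+CL(\log p)\varphi(T)/p,$$
where $\xi_1\sim\mathcal N(0,1)$. The assumption $p\ge p_*^{1+\epsilon}$ implies $L(\log p)\Phi(T)/p\le e^{-c\sqrt L}$. With (17), we obtain, uniformly in $\Pi$,
$$\int\Phi(y)\,d(\nu+\gamma)\le C,\qquad\int_E\Phi(y)\,d(\nu+\gamma)\le2e^{-m},\tag{20}$$
where $E=\{y>u\}\cup\{|x|>T\}$.

**Step 4: the normalizing function.** For $|\alpha|\le k$, Lemma 1(a), (17) and (20) give $\int|h_\alpha|e^{B'y}d\nu\le L^C$. Then (16) and (17) yield, for every $\tau$ with at most $2K$ atoms,
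$$\Big|\int h_\alpha f_\tau\,d\nu-\hat\tau_\alpha\Big|\le e^{-cm}s(\tau),\qquad|\alpha|\le k.\tag{21}$$
For $\alpha=0$, this reads $|\int(W-1)\,d\tau|\le e^{-cm}s(\tau)$. Taking $\tau=\delta_\theta$ shows that $|W-1|\le Ce^{-cm}$ on $\{|\theta|\le B\}$.

Next take $d\tau=\theta^\beta d\tau_1$ with $|\beta|\le k$. The moment tensors of $\tau$ are slices of those of $\tau_1$, so $s(\tau)\le Cs(\tau_1)$ by (15). Summing over the at most $(L+1)^k$ values of $\beta$, and using (15) again, gives
$$|\hat\tau_1-\hat\tau_2|\le Cs(\tau_1-\tau_2)\le e^{-cm}s(\tau_1).\tag{22}$$

**Step 5: conclusion.** Apply Proposition 1 with
$$U(\rho_0)=\{\rho\in\mathcal P_K:s(\tau_2)\le2R/\sqrt N\},\qquad M=e^{C\log^3L},\qquad R=e^{c'm},$$
where $c'>0$ is sufficiently small. Condition (C1) follows from (22) and the definition of $g$.

Let $\Pi$ project onto the span of the atoms of $\rho$ and $\rho_0$. Then $f_{\rho_0}\ge e^{-By-B^2/2}$, so $g=h$ outside $E$. By (16),
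$$N\min\{r_i^2/f^i_{\rho_0},|r_i|\}\le CR^2\Phi(y)(e^{-cm}+1_E).$$
By (20), the left side of (C2) is at most $CR^2e^{-cm}$.

We have $\|\Sigma_2\|_{\rm op}\le e^{2Bu}$, and (18) and Step 4 give $\|\Sigma_1-\Sigma_2\|_{\rm op}\le e^{-cm}$. By (1) and (22), the left side of (C3) is at most $CRe^{-cm}$.

Finally, $\int|\psi|^2f^i_\rho\,d\mu_i\le L^C\le R$, by Lemma 1(a) and (17). The implication in (C4) follows from (21) and (22) when $i=1$, and from orthonormality when $i=2$.

The assumption on $N$ gives $M^4N^{-1/8}\to0$, and so $\Delta_{N,K}\to0$ in probability. ∎

## D Auxiliary lemmas

The first lemma combines Lindeberg's replacement method with the classical characterization of sufficiency by the Kullback–Leibler divergence.

**Lemma 2.** *Let $M\ge1$ and $n\ge M^4$. Let $P_0$ be a distribution on $\mathbb R^L$, and let $\phi$ be a centered vector-valued function with $|\phi|\le M$ and covariance $V$ under $P_0$. For $|t|\le M$, put $P_t=(1+n^{-1/2}t^\top\phi)P_0$. The Le Cam distance between $\{P_t^{\otimes n}\}$ and $\{\mathcal N(V^{1/2}t,I)\}$ is at most $CM^4n^{-1/8}$, for an absolute constant $C$.*

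*Proof.* Let $\eta=n^{-1/8}$ and $S=n^{-1/2}\sum_i\phi(Y_i)+\eta\xi$, where $\xi$ is an independent standard Gaussian vector. Write $P_t^S$ for the law of $S$.

Under $P_t$, the summand $n^{-1/2}\phi(Y_i)$ has the same mean as $\mathcal N(Vt/n,V/n)$. Their second moment matrices differ by at most $2M^4n^{-3/2}$ in nuclear norm, and their third absolute moments are at most $CM^3n^{-3/2}$. For any Borel set $A$, the function $z\mapsto\mathbb P(z+\eta\xi\in A)$ has second and third directional derivatives bounded by $C\eta^{-3}$. Replacing the summands one at a time gives
$$\mathrm{TV}\big(P_t^S,\mathcal N(Vt,V+\eta^2I)\big)\le CM^4\eta^{-3}n^{-1/2}=CM^4n^{-1/8}.$$
After whitening, the Gaussian mean is $(V+\eta^2I)^{-1/2}Vt$, which is within $\eta M$ of $V^{1/2}t$.

It remains to reconstruct the sample from $S$. Since $|n^{-1/2}t^\top\phi|\le1$, a Taylor expansion gives
$$\mathrm{KL}(P_t^{\otimes n}\|P_0^{\otimes n})\le\tfrac12t^\top Vt+CM^6n^{-1/2}.$$
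The Donsker–Varadhan inequality and another Taylor expansion give
$$\mathrm{KL}(P_t^S\|P_0^S)\ge\mathbb E_t[t^\top S]-\log\mathbb E_0e^{t^\top S}\ge\tfrac12t^\top Vt-CM^6n^{-1/2}-\eta^2M^2.$$
Resample $(Y_1,\dots,Y_n)$ from its conditional law given $S$ under $t=0$. By the chain rule, the divergence of the true joint law of $(Y_1,\dots,Y_n,S)$ from the resampled one equals the difference of the two divergences above. By Pinsker's inequality, the resampling error in total variation is at most $C(M^3n^{-1/4}+\eta M)$. ∎

The second lemma is a standard multiple testing bound.

**Lemma 3.** *Let $\rho_1,\dots,\rho_J\in\mathcal P_K$. Suppose that all pairs of distinct indices satisfy $N\mathsf H^2\le\alpha_0$ in one of the two models, and $N\mathsf H^2\ge\alpha_1$ in the other. Then*
$$\Delta_{N,K}\ge1-J^{-1}-\sqrt{\alpha_0}-Je^{-\alpha_1/2}.$$

*Proof.* In the first model, the $J$ product measures are within $\sqrt{\alpha_0}$ of each other in total variation. Any rule therefore identifies the index with average probability at most $J^{-1}+\sqrt{\alpha_0}$. In the second model, the pairwise Hellinger affinities of the product measures are at most $e^{-\alpha_1/2}$. Maximum likelihood therefore succeeds with probability at least $1-Je^{-\alpha_1/2}$. The optimal average success probabilities in the two models differ by at most $\Delta_{N,K}$. ∎
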